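# A square-root law for the communication needed to solve sparse systems on grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a nonsingular matrix with condition number at most $\kappa$, given by a stencil of fixed radius with arbitrary coefficients on a $d$-dimensional grid. Let each processor own a cube of side $a$. To reduce the residual by a factor $\varepsilon$, the classical estimate prescribes $K=\frac12\kappa\ln(2/\varepsilon)$ iterations on the normal equations, hence of order $a^{d-1}K$ transmitted words per processor. We give a method that transmits $O(a^{d-1}K^{1/2})$ words in $O(K^{1/2})$ messages, provided $K$ is large and $K^{1/2}\le\min(a,\kappa/3)$. In exact arithmetic, and when $K^{1/2}=o(a)$, its number of row products exceeds the classical one by an arbitrarily small fixed fraction. We also prove that the exponent $1/2$ is optimal among all algorithms. For two processors, $d\ge2$, stencil radius at least 2 and $\kappa=a^\beta$ with fixed $0<\beta\le2$, exactly $a^{d-1}\kappa^{1/2+o(1)}$ bits are necessary and sufficient to halve the residual. The lower bound allows randomization and unlimited local computation.

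*Key words:* Sparse systems, row-projection method, parallel iterative solver, communication complexity, domain decomposition, inexact Newton method.

## 1 Introduction

Consider a large sparse system of nonlinear equations

$$F(x)=0,\qquad F:R^n\to R^n, \tag{1}$$

whose rows are distributed among $p$ processors. Newton-like methods reduce (1) to linear systems

$$Ax=b, \tag{2}$$

where $A$ approximates the Jacobian matrix and is in general neither symmetric nor definite. Norms without subscript are Euclidean. We scale (2) so that $\|A\|\le1$, assume $\|A^{-1}\|\le\kappa$, and set

$$K=\tfrac12\,\kappa\ln(2/\varepsilon). \tag{3}$$

The Conjugate Gradient (CG) and Chebyshev methods on the normal equations reduce the residual by $\varepsilon$ in $\lceil K\rceil$ iterations. For a general matrix accessed only through products, this order is optimal [7].

Bergamaschi, Moret and Zilli [3] solve (2), inside a Quasi-Newton iteration, by the block Cimmino method. Processor $i$ holds a row block $A_i$, and CG is applied to $HAx=Hb$ with $H=[A_1^+,\dots,A_p^+]$. Their experiments show a conflict between arithmetic and communication.

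- With accurate local projections, the number of inner LSQR iterations on a Poisson problem rises from 4276 on one processor to 165400 on two.
- With row-orthogonal blocks the projections are cheap, but on 16 processors the exchange of vectors takes 58% of the time.

This raises the question studied here. How much communication does a sparse system really require, and can the minimum be reached without extra arithmetic?

On a grid with subdomains of side $a$, a Krylov iteration exchanges of order $a^{d-1}$ words per processor. The $s$-step methods [2,6] store $s$ layers of their neighbours' rows and communicate once every $s$ iterations. Each message then carries $s$ layers, so the total remains of order $a^{d-1}K$ words. The lower bounds in [2,20] concern prescribed computations, such as that of a Krylov basis, rather than the problem (2). Multigrid and overlapping Schwarz methods [21] do much better on elliptic problems, but their estimates use ellipticity. Direct elimination has a communication cost independent of $\kappa$, but uses dense interface matrices.

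Lower bounds for arbitrary algorithms are known for exact solution [22], and in terms of dimension and precision [12,16]. The bound of [1] on the number of rounds grows like a power of the condition number, but restricts the form of the algorithm.

We show that the answer on grids is a square root. The method of Section 2 communicates once every $\Theta(s)$ products, and each message carries only $O(1)$ layers. Including the set-up, it uses $O(a^{d-1}(s+K/s))$ words, which is $O(a^{d-1}K^{1/2})$ when the choice $s\approx K^{1/2}$ is admissible. Theorem 3.3 shows, for two processors and $d\ge2$, that no algorithm achieves a smaller exponent. To our knowledge both bounds are new.

The results are stated in Section 3. Section 4 returns to (1) and to the Cimmino method. The two main proofs are in the appendices.

## 2 The method

Write the system as

$$Mx=f,\qquad \kappa^{-2}I\preceq M\preceq I, \tag{4}$$

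with $M$ symmetric and solution $x^*$. For (2) we take $M=A^TA$ and $f=A^Tb$, so that $\|x-x^*\|_M=\|b-Ax\|$. If $A$ is symmetric positive definite we may take $M=A$, and $\kappa$ is then the square root of its condition number.

Fix a graph on $\{1,\dots,n\}$ such that $M_{jk}=0$ unless $j$ and $k$ are equal or adjacent. Processor $i$ owns the index set $V_i$, and these sets form a partition. For an integer $s\ge1$ let

$$\Omega_i=\{j:\operatorname{dist}(j,V_i)\le s\},\qquad \Gamma_i=\{j:\operatorname{dist}(j,V_i)=s\},\qquad \Sigma=\bigcup_i\Gamma_i .$$

We call $\Sigma$ the *walls* and its complement the *cells*. The subscripts $w$ and $c$ denote the corresponding blocks of vectors and matrices. In a set-up phase, processor $i$ obtains the rows of (4) with index in $\Omega_i\setminus\Gamma_i$.

A cell point of $\Omega_i$ has all its neighbours in $\Omega_i$. A processor can therefore perform, without communication, any iteration on its cells in which the wall values are prescribed.

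Given $0<\delta\le1/4$ with $2s+1\ge\delta^{-2}$, put

$$\tau=\frac1{\delta^2(2s+1)^2},\qquad \ell=\lceil\delta^2(2s+1)\rceil,\qquad N=(1-\tau)M+\tau I. \tag{5}$$

Let $T_\ell$ be the Chebyshev polynomial. Define polynomials $g_0$ and $g$, of degrees $\ell-1$ and $s-1$, by

$$\lambda g_0(\lambda)=\frac{T_\ell\!\left(\frac{1+\tau}{1-\tau}\right)-T_\ell\!\left(\frac{1+\tau-2\lambda}{1-\tau}\right)}{T_\ell\!\left(\frac{1+\tau}{1-\tau}\right)+1}, \tag{6}$$

$$1-\lambda g(\lambda)=\frac{\sin((2s+1)\phi)}{(2s+1)\sin\phi},\qquad\lambda=\sin^2\phi. \tag{7}$$

The preconditioner is

$$B=\begin{pmatrix}g_0(N_{cc})&0\\0&0\end{pmatrix}+E\,[g(N)]_{ww}\,E^T,\qquad E=\begin{pmatrix}-g(N_{cc})N_{cw}\\ I\end{pmatrix}. \tag{8}$$

ALGORITHM: CONJUGATE GRADIENT WITH WALL EXCHANGES

Apply CG to (4), with preconditioner $B$ and $x_0=0$. Processor $i$ keeps the iterate and the search direction on $\Omega_i$, and the residual $r$ on $\Omega_i\setminus\Gamma_i$. It obtains $Br$ on $\Omega_i$ as follows.

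1. Compute $y=g_0(N_{cc})r_c$ on $\Omega_i\setminus\Sigma$.
2. Compute $u=r_w-N_{wc}\,g(N_{cc})r_c$ on $\Sigma\cap(\Omega_i\setminus\Gamma_i)$.
3. Compute $z=[g(N)]_{ww}u$ on $\Sigma\cap V_i$.
4. Receive the other components of $z$ on $\Sigma\cap\Omega_i$ from their owners.
5. Set $(Br)_w=z$ and $(Br)_c=y-g(N_{cc})N_{cw}z$.

Step 3 is possible because $g$ has degree $s-1$ and $u$ is known up to distance $s-1$ from $V_i$. Thus step 4, the *wall exchange*, is the only communication apart from the two inner products of CG. If $\kappa$ is known, the Chebyshev iteration can replace CG, and the inner products disappear.

The ingredients have separate origins. The form (8) is that of inexact substructuring [14], and restricting a global preconditioner to an interface is described in [18]. The polynomial (7) is used in smoothed aggregation [5]. Accelerating the solution of shifted problems is the idea of [11]. Here they are combined so that the overlap is recomputed from the walls instead of being transmitted.

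## 3 Convergence and communication results

**Assumptions 3.1.** *The symmetric matrix $M$ satisfies (4), and*

$$0<\varepsilon\le\tfrac12,\qquad 0<\delta\le\tfrac14,\qquad \delta^{-2}\le2s+1\le\kappa .$$

*Arithmetic is exact.*

**Theorem 3.1.** *Let Assumptions 3.1 hold, for any graph and any partition. The algorithm, in its CG or Chebyshev form, reaches $\|x-x^*\|_M\le\varepsilon\|x^*\|_M$ with at most $2K/(\delta^2s)$ wall exchanges. Processor $i$ performs at most*

- *$(1+5\delta)K$ products with submatrices of $M$ on $\Omega_i$, and*
- *$6K/\delta^2$ further products, confined to the points of $\Omega_i$ within distance $s$ of $\Sigma$.*

*Each product is accompanied by $O(1)$ vector operations on the same set, and $O(1)$ vectors are stored.*

We say that $A$ has *radius* $\varrho$ if its rows and columns are indexed by a box in $Z^d$ and $A_{jk}=0$ for $\|j-k\|_\infty>\varrho$. No smoothness, symmetry or sign condition is imposed on the entries. A *row product* is the product of one row of $M$ with a vector.

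**Corollary 3.2.** *Let $A$ have radius $\varrho$, let each processor own a cube of side $a\ge s$, and let Assumptions 3.1 hold for $M=A^TA$. Then $\|b-Ax\|\le\varepsilon\|b\|$ is reached with at most*

$$\Big(1+5\delta+\frac{Cs}{\delta^2a}\Big)Ka^d\ \text{ row products},\qquad \frac{CK}{\delta^2s}\ \text{ messages},\qquad Ca^{d-1}\Big(s+\frac K{\delta^2s}\Big)\ \text{ words}$$

*per processor, in memory $Ca^d$. The set-up communication is included, and $C$ depends only on $d$ and $\varrho$. In particular, if $\delta^{-2}\le K^{1/2}\le\min(a,\kappa/3)$, the choice $s=\lceil K^{1/2}\rceil$ gives $O(\delta^{-2}a^{d-1}K^{1/2})$ words.*

**Proof.** Join the grid points with $\|j-k\|_\infty\le2\varrho$. Each $\Gamma_k$ has $O(a^{d-1})$ points, and $O(sa^{d-1})$ points lie within distance $s$ of it. Only $O(1)$ regions $\Omega_k$ come within distance $s$ of $\Omega_i$. The set $\Omega_i\setminus V_i$ and the set-up data both have size $O(sa^{d-1})$. Now apply Theorem 3.1, summing the inner products along a binary tree. □

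For the converse we count bits, since an exact real number can hold unlimited information. Consider the grid $\{1-a,\dots,a\}\times\{1,\dots,a\}^{d-1}$. Processor 1 holds the rows of $A$ and $b$ with nonpositive first coordinate, and processor 2 holds the others. They are promised that $A$ has radius $\varrho$ and

$$\|A\|\le1,\qquad\|A^{-1}\|\le\kappa,\qquad\|b\|\le1 .$$

They may use common random numbers, arbitrary local computations and any number of messages. Each must output its half of a vector $x$ such that $\|b-Ax\|\le1/2$, with probability at least $2/3$ for every admissible input. Let $\mathcal B(a,\kappa)$ be the least worst-case number of bits with which this can be done.

**Theorem 3.3.** *Fix $d\ge2$, $\varrho\ge2$ and $0<\beta\le2$, and let $\kappa=a^\beta$. Then, as $a\to\infty$,*

$$\mathcal B(a,\kappa)=a^{d-1}\kappa^{1/2+o(1)} .$$

*The algorithm of Section 2, in Chebyshev form and with rounded messages, uses $O(a^{d-1}\kappa^{1/2}\ln a)$ bits. The lower bound holds even for matrices with at most three nonzero entries per row.*

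For $\beta=2$ the bound is $a^{d+o(1)}$. At this conditioning, no algorithm is substantially better in the worst case than sending the whole matrix. Theorems 3.1 and 3.3 are proved in Appendices A and B.

## 4 Computational aspects

Table 1 compares the orders of the costs for fixed $\delta$.

Table 1. Costs per processor under the hypotheses of Corollary 3.2.

| Method | Row products | Messages | Words |
|---|---|---|---|
| CG on the normal equations | $Ka^d$ | $K$ | $a^{d-1}K$ |
| $s$-step version | $Ka^d$ | $K/s$ | $a^{d-1}K$ |
| Wall exchanges | $Ka^d$ | $K/s$ | $a^{d-1}(s+K/s)$ |

In two dimensions with $s$ proportional to $a$, a processor sends on average $O(1)$ words per sweep over its subdomain after the set-up, whatever the size of the subdomain.

### 4.1 Nonlinear systems

As in [3], keep one matrix $A$ throughout the outer iteration. Suppose that each component of $F$ depends only on the unknowns within radius $\varrho$ of its index, and that a processor can evaluate the components whose rows it stores. Let $F(x^*)=0$ and assume

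$$\|F(x)-A(x-x^*)\|\le\tfrac14\|A(x-x^*)\| \tag{9}$$

whenever $\|A(x-x^*)\|\le\|A(x_0-x^*)\|$. This holds for $x_0$ near $x^*$ if $F$ is differentiable at $x^*$ and $\|F'(x^*)A^{-1}-I\|<1/4$.

Compute $x_{k+1}=x_k+v_k$, where the algorithm gives $\|Av_k+F(x_k)\|\le\frac15\|F(x_k)\|$. By (9),

$$\|A(x_{k+1}-x^*)\|\le\big(\tfrac14+\tfrac15\cdot\tfrac54\big)\|A(x_k-x^*)\|=\tfrac12\|A(x_k-x^*)\| .$$

Since $x_k$ is known on $\Omega_i$, the vector $A^TF(x_k)$ is available on $\Omega_i\setminus\Gamma_i$ without communication. The set-up is therefore needed only once. Under the hypotheses of Corollary 3.2, the nonlinear error is reduced by $\varepsilon$ at the costs in the last row of Table 1, plus $\lceil\log_2(1/\varepsilon)\rceil$ evaluations of $F$.

### 4.2 The block Cimmino method

The polynomial (6) also bounds the inner work of the Cimmino method, for any matrix and any row partition. Damped projections have been used for randomized methods in [8].

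Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $HA$. In (6) take $\ell=1+\lceil\kappa\lambda_-^{1/2}\rceil$ and $\tau=\ell^{-2}$. Let $\tilde H$ be obtained from $H$ by replacing $A_i^+$ with $A_i^Tg_0\big((1-\tau)A_iA_i^T+\tau I\big)$.

**Proposition 4.1.** *The spectrum of $\tilde HA$ lies in $[\lambda_-/4,\lambda_+]$. For $\varepsilon\le1/2$, CG reduces the error in the energy norm of $\tilde HA$ by $\varepsilon$ in $\lceil(\lambda_+/\lambda_-)^{1/2}\ln(2/\varepsilon)\rceil$ iterations, with $O(\lambda_+^{1/2}K)$ products with each $A_i$ and $A_i^T$.*

**Proof.** Let $D=\operatorname{diag}(A_iA_i^T)\preceq I$ and $D_\tau=(1-\tau)D+\tau I$. Since $\lambda_-D\preceq AA^T\preceq\lambda_+D$,

$$\lambda_+^{-1}AA^T\preceq D_\tau\preceq(\lambda_-^{-1}+\tau\kappa^2)AA^T\preceq2\lambda_-^{-1}AA^T .$$

By (A.1) below, $\frac12D_\tau^{-1}\preceq g_0(D_\tau)\preceq D_\tau^{-1}$, which gives the spectral bound. Finally $\lambda_-\ge\kappa^{-2}$, so $\ell\le3\kappa\lambda_-^{1/2}$. □

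The number $\lambda_+$ is at most the largest number of blocks in which one unknown occurs. When that number is bounded, the iteration estimate of exact Cimmino is thus retained at the order of arithmetic of unpreconditioned CG.

## 5 Conclusions and future topics

For stencil matrices with arbitrary coefficients, in the range of Theorem 3.3, the worst-case communication per interface point is $\kappa^{1/2+o(1)}$ bits. This is attained by a preconditioned polynomial iteration with the classical order of arithmetic. On large subdomains, even the leading constant of the arithmetic is nearly unchanged.

The lower bound leaves a factor $\kappa^{o(1)}$, and it does not determine the dependence on $\varepsilon$.The constants in Theorem 3.1 have not been optimized, and we report no experiments. Rounding has been analysed only for the messages. The practical crossover with $s$-step methods remains to be measured. On elliptic problems with a good multigrid solver, no advantage should be expected.

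## A Proof of Theorem 3.1

Let $\tanh\alpha=\tau^{1/2}$, so that $T_\ell(\frac{1+\tau}{1-\tau})=\cosh(2\ell\alpha)$. By (6),

$$\gamma:=\tanh^2(\ell\tau^{1/2})\le\tanh^2(\ell\alpha)\le\lambda g_0(\lambda)\le1,\qquad\tau\le\lambda\le1. \tag{A.1}$$

This holds for all $\ell\ge1$ and $0<\tau<1$. With the values (5) we have $\delta\le\ell\tau^{1/2}\le2\delta$, so $\gamma\le1/4$.

Put $e(\lambda)=1-\lambda g(\lambda)$. By (7),

$$\lambda e(\lambda)^2\le(2s+1)^{-2}=\delta^2\tau,\qquad|e(\lambda)|\le\delta,\qquad\tau\le\lambda\le1. \tag{A.2}$$

The spectra of $N$ and $N_{cc}$ lie in $[\tau,1]$.

**Lemma A.1.** *For every set $\Sigma$,*

$$\gamma(1+\delta)^{-2}N^{-1}\preceq B\preceq(1+\delta)^3N^{-1}.$$

**Proof of Lemma A.1.** Let $S=N_{ww}-N_{wc}N_{cc}^{-1}N_{cw}$, so that $S^{-1}=[N^{-1}]_{ww}$. Define

$$\tilde B=\operatorname{diag}(N_{cc}^{-1},0)+ES^{-1}E^T .$$

By (A.1), $g_0(N_{cc})$ lies between $\gamma N_{cc}^{-1}$ and $N_{cc}^{-1}$. By (A.2), $[g(N)]_{ww}$ lies between $(1-\delta)S^{-1}$ and $(1+\delta)S^{-1}$. Hence

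$$\gamma\tilde B\preceq B\preceq(1+\delta)\tilde B. \tag{A.3}$$

For a wall vector $z$ let $h=-N_{cc}^{-1}N_{cw}z$. Then

$$\|z\|_S^2=\|(h,z)\|_N^2\ge\tau\|h\|^2 .$$

Moreover $Ez=(h+v,z)$ with $v=-e(N_{cc})h$. By (A.2),

$$\|v\|_{N_{cc}}^2\le\delta^2\tau\|h\|^2\le\delta^2\|z\|_S^2. \tag{A.4}$$

Every vector has a unique representation $x=(y,0)+Ez$, and then

$$x^T\tilde B^{-1}x=\|y\|_{N_{cc}}^2+\|z\|_S^2,\qquad x^TNx=\|y+v\|_{N_{cc}}^2+\|z\|_S^2 .$$

By (A.4) and the triangle inequality, each of these quantities is at most $(1+\delta)^2$ times the other. Together with (A.3), this proves the lemma. □

**Proof of Theorem 3.1.** Since $\tau\kappa^2\ge\delta^{-2}$,

$$M\preceq N\preceq(1+\tau\kappa^2)M\preceq(1+\delta^2)\tau\kappa^2M .$$

By Lemma A.1, the spectrum of $BM$ lies in an explicit positive interval whose endpoints have ratio

$$\chi=(1+\delta)^5(1+\delta^2)\tau\kappa^2/\gamma .$$

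Using $t\coth t\le1+t^2/3$ at $t=\ell\tau^{1/2}\le2\delta$, we get

$$\chi^{1/2}\le(1+\delta)^{5/2}\Big(1+\frac{\delta^2}2\Big)\Big(1+\frac{4\delta^2}3\Big)\frac\kappa\ell\le(1+4\delta)\frac\kappa\ell .$$

The last inequality holds at $\delta=0$ and $\delta=1/4$, and hence between them by convexity.

After $k$ iterations, both CG and Chebyshev have relative error at most $2\exp(-2k\chi^{-1/2})$ in the $M$-norm [18]. Thus $k_{CG}=\lceil(1+4\delta)K/\ell\rceil$ iterations suffice. Since $2\delta^2s\le\ell\le2\delta^2\kappa\le\delta K$,

$$\ell\,k_{CG}\le(1+5\delta)K,\qquad k_{CG}\le\frac{2K}{\delta^2s}.$$

Each iteration uses one wall exchange. Step 1 and the update of the residual together use $\ell$ products.

Steps 2, 3 and 5 use at most $s$ products each. The result of step 2 depends only on components within distance $s$ of $\Sigma$. In steps 3 and 5, the polynomials act on vectors supported on $\Sigma$. All these products are therefore confined to the stated set, and their total number is at most $3s\,k_{CG}\le6K/\delta^2$.

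Finally, the polynomials can be evaluated by three-term recurrences, which gives the claims on vector operations and storage. □

## B Proof of Theorem 3.3

Throughout, $a$ is large, and $c,C$ denote positive constants independent of $a$. A quantity is *negligible* if it can be made smaller than any prescribed power of $1/a$ by adjusting constants.

### B.1 The upper bound

Each processor rounds its data to multiples of $a^{-C_0}$, where $C_0$ is a large constant. After division by 2, the rounded matrix has norm at most 1 and inverse of norm at most $4\kappa$. Apply the Chebyshev form of the algorithm with $\delta=\varepsilon=1/4$ and $s=\lceil\kappa^{1/2}\rceil$.

Round the vector $z$ of step 3 to multiples of $a^{-C_0}$ as well. The owner also uses the rounded values, so all copies of the iterate continue to agree. Since $\|E\|\le1+2/\tau$, iteration $k$ is perturbed by a negligible vector $\zeta_k$.

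The effect of such perturbations is classical [13]. Multiplied by the increasing Chebyshev normalization factors, the errors satisfy the Chebyshev recurrence in a matrix $Y$ that is self-adjoint and of norm at most 1 in the $M$-inner product. The contribution of $\zeta_k$ to iterate $j\ge k$ therefore has $M$-norm at most

$$\|U_{j-k}(Y)\|_M\,\|\zeta_k\|_M\le(j-k+1)\|\zeta_k\|_M ,$$

where $U_j$ is the Chebyshev polynomial of the second kind.

All transmitted values thus stay polynomially bounded, and the final residual in the original system is at most $1/4+o(1)$. By Corollary 3.2 there are $O(a^{d-1}\kappa^{1/2})$ words, each of $O(\ln a)$ bits.

### B.2 The lower bound

We show that a grid solver can count exactly the positive eigenvalues of many distributed symmetric matrices at once. These counts determine Hamming distances accurately enough for a known lower bound to apply.

The Gap-Hamming problem was used for trace estimation in [17], and rational filters for approximate eigenvalue counts in [9]. The encoding of a matrix product as a cyclic linear system appears in [15]. We use the following two results.

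**(GH)** (Braverman, Garg, Pankratov and Weinstein [4].) *There are $\varepsilon_0,c_0>0$ such that the following holds for large $\nu$. Let two parties hold independent uniform vectors $u,v\in\{\pm1\}^\nu$. Suppose a protocol is to report the sign of $u^Tv$ whenever $|u^Tv|\ge2\nu^{1/2}$, and errs with overall probability at most $\varepsilon_0$. Then its transcript $\Pi$ and common randomness $R$ satisfy $I(\Pi;u,v\mid R)\ge c_0\nu$.*

Here $I$ denotes mutual information. For independent inputs this quantity equals the information cost used in [4].

**(R)** (Erdős, Yau and Yin [10].) *Let $m^{1/2}W$ be symmetric of order $m$, with independent entries on and above the diagonal, drawn from a fixed bounded law of mean 0 and variance 1. Let $\mathcal N(\theta)$ count the eigenvalues of $W$ above $\theta$, and put*

$$\bar{\mathcal N}(\theta)=\frac m{2\pi}\int_\theta^\infty(4-t^2)_+^{1/2}\,dt .$$

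*For each $\xi>0$, with probability tending to one, $\|W\|\le2+\xi$ and $\sup_\theta|\mathcal N(\theta)-\bar{\mathcal N}(\theta)|\le m^\xi$.*

Put $\mathcal B'=\mathcal B(a,\kappa)+a^{d-1}$.

**Lemma B.1.** *Let $0<\eta\le1$, let $q$ be a positive integer with $5q\le a$ and $70q\le\eta\kappa$, and put $J=\lfloor a/q\rfloor a^{d-2}$. Consider $J$ systems of order $q$,*

$$(\eta I+S_1+S_2)z=f .$$

*In each, $S_i$ is skew-symmetric, has norm at most 1 and is known to processor $i$. Processor 1 knows $f$, and $\|f\|\le1$. With $O(\mathcal B'\ln^2a)$ bits, both processors can obtain all the solutions, with negligible error and negligible failure probability.*

**Proof of Lemma B.1.** Put $Y_1=\eta I+S_1$, $Y_2=S_2$ and $C_i=(I-Y_i)(I+Y_i)^{-1}$. The matrix $C_2$ is orthogonal. The matrix $C_1$ is normal, and its eigenvalues show that $\|C_1\|^2\le1-4\eta/5$. Hence

$$\|(I-C_1C_2)^{-1}\|\le\frac5{2\eta},\qquad I-C_1C_2=2(I+Y_1)^{-1}(Y_1+Y_2)(I+Y_2)^{-1}.$$

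It suffices to solve $(I-C_1C_2)y=f'$ with $f'=2(I+Y_1)^{-1}f$, since then $z=(I+Y_2)^{-1}y$.

*Embedding in the grid.* An orthogonal matrix of order $q$ is the product of a diagonal sign matrix and at most $2q$ layers of disjoint rotations in adjacent coordinates [19]. By the singular value decomposition, each $C_i$ is therefore a product of $\mu=5q$ tridiagonal matrices of norm at most 1. Write

$$C_2=Q_\mu\cdots Q_1,\qquad C_1=Q_{2\mu}\cdots Q_{\mu+1},$$

where each $Q_t$ has at most two nonzero entries per row. Consider

$$y_t-Q_ty_{t-1}=b_t\quad(1\le t\le2\mu),\qquad y_0=y_{2\mu}. \tag{B.1}$$

If $b_{2\mu}=f'$ and the other $b_t$ vanish, then $y_{2\mu}=y$. For a general right-hand side,

$$\|y_t\|\le\Big(1+\frac5{2\eta}\Big)\sum_k\|b_k\| .$$

So the matrix of (B.1) has norm at most 2, and its inverse has norm at most $2\mu(1+\frac5{2\eta})\le35q/\eta$.

Place each $y_t$ on $q$ consecutive grid points along the second axis. For $t=1,\dots,2\mu$, give it the following first coordinate, in this order:

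- the even numbers in $[1,\mu]$, increasing;
- the odd numbers in $[1-\mu,\mu]$, decreasing;
- the even numbers in $[1-\mu,0]$, increasing.

Cyclically consecutive positions differ by at most 2, so the matrix has radius 2. The rows containing the factors of $C_i$ belong to processor $i$.

The grid holds $J$ disjoint copies of this layout. At all other points impose $x_j=0$, and then divide every equation by 2. The resulting matrix is admissible and has at most three nonzero entries per row.

*Iterative refinement.* Suppose the current $x$, stored with $O(\ln a)$ bits per component, has residual at most $\sigma$. Initially $x=0$ and $\sigma=J^{1/2}$. After exchanging the $O(a^{d-1})$ components next to the interface, each processor knows its part of the residual exactly.

The processors run the given protocol on the residual divided by $\sigma$. They clip the output components at $\pm2\kappa$, which leaves a correct output unchanged. They add $\sigma$ times the result to $x$ and round with negligible error. They then estimate the new residual norm within $\sigma/20$, and accept the update if the estimate is at most $0.6\sigma$.

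A correct output is always accepted, and an accepted update has residual at most $2\sigma/3$. Thus $O(\ln a)$ trials give negligible error, except with negligible probability. Each trial costs $O(\mathcal B'\ln a)$ bits. Finally, processor 2 computes the vectors $z$, rounds them and sends them. □

Now let $Z=Z_1+Z_2$ be nonsingular of order $m$, where $Z_i$ is symmetric, known to processor $i$, and of norm at most $1/2$. Let $P$ be the spectral projector of $Z$ for the positive eigenvalues, and let $n_+$ be its rank. Write $|Z|=(Z^2)^{1/2}$. Put

$$h=1/\ln m,\qquad j_0=\lceil11\ln^2m\rceil,$$

and, for $|j|\le j_0$,

$$t_j=e^{jh},\qquad\omega_j=\min(t_j,1),\qquad D_j=\frac{\omega_j}{t_j}(Z-\mathrm it_jI).$$

For a subspace $\mathcal K\subset R^m$, define a real-linear map $L$ on $\mathcal K\times(\mathbb C^m)^{2j_0+1}$. It sends $(x,(y_j))$ to $(r,(r_j))$, where

$$r=x+\frac{2h}\pi\sum_j\omega_j^{1/2}\operatorname{Re}y_j,\qquad r_j=D_jy_j-\omega_j^{1/2}x. \tag{B.2}$$

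If both processors know $\mathcal K$, then $L=L_1+L_2$, where processor $i$ knows $L_i$ and $\|L_i\|\le C\ln m$. Write $\sigma_{\min}(L)$ for the least value of $\|Lv\|$ on unit vectors.

**Lemma B.2.** *Let $m$ be large and $\|Z^{-1}\|\le\Lambda\le m^2$.*

*(i) If $\dim\mathcal K>n_+$, then $\sigma_{\min}(L)\le m^{-8}$.*

*(ii) If*

$$\big\||Z|^{-1/2}x\big\|\le\Lambda\,\big\||Z|^{1/2}Px\big\|\qquad\text{for all }x\in\mathcal K, \tag{B.3}$$

*then $\sigma_{\min}(L)\ge c/(\Lambda\ln m)$.*

**Proof of Lemma B.2.** Poisson summation gives

$$\frac h\pi\sum_{j=-\infty}^\infty\operatorname{sech}(jh-t)=1+2\sum_{k\ge1}\operatorname{sech}\frac{\pi^2k}h\,\cos\frac{2\pi kt}h=1+O(m^{-9}).$$

For $|t|\le2\ln m$, the terms with $|j|>j_0$ contribute $O(m^{-9})$. Taking $t=\ln|\lambda|$, we obtain

$$\frac{2h}\pi\sum_{|j|\le j_0}\frac{t_j\lambda}{\lambda^2+t_j^2}=\operatorname{sign}\lambda+O(m^{-9}),\qquad m^{-2}\le|\lambda|\le1 .$$

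Substituting $y_j=D_j^{-1}(\omega_j^{1/2}x+r_j)$ in (B.2) therefore gives

$$r=(2P+\Delta)x+\frac{2h}\pi\sum_j\operatorname{Re}\big(\omega_j^{1/2}D_j^{-1}r_j\big),\qquad\|\Delta\|\le m^{-8}. \tag{B.4}$$

For (i), take a unit vector $x\in\mathcal K\cap\ker P$ and choose the $y_j$ so that all $r_j$ vanish.

For (ii), considering $t_j\le1$ and $t_j>1$ separately shows that

$$\big\|\omega_j^{1/2}|Z|^{1/2}D_j^{-1}\big\|\le1,\qquad\|D_j^{-1}\|\le\Lambda. \tag{B.5}$$

Suppose $\|(r,(r_j))\|\le1$. Multiply (B.4) by $|Z|^{1/2}$, and use (B.5) and $hj_0^{1/2}\le C$. This gives

$$2\big\||Z|^{1/2}Px\big\|\le C+m^{-8}\|x\| .$$

By (B.3) and $\Lambda\le m^2$, it follows that $\|x\|\le\||Z|^{-1/2}x\|\le C\Lambda$. By (B.5) again,

$$\|y_j\|\le\big\||Z|^{-1/2}x\big\|+\Lambda\|r_j\|\le C\Lambda .$$

Hence $\|(x,(y_j))\|\le C\Lambda\ln m$. □

**Lemma B.3.** *Let $W$ be symmetric of order $m$, and let $Z=(W-\theta I)/10$ with $\theta$ uniform in $[-3,3]$. Let $\mathcal K_k$ be the span of the first $k$ columns of an independent standard Gaussian matrix. With probability at least $1-C(m\ln m/\Lambda)^{1/2}$, we have $\|Z^{-1}\|\le\Lambda$, and (B.3) holds for every $\mathcal K_k$ with $k\le n_+$.*

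**Proof of Lemma B.3.** Fix $\theta$ and put $\Theta=\operatorname{tr}|Z|^{-1}\ge\|Z^{-1}\|$. Since the subspaces are nested, it suffices to treat $k=n_+$.

In an eigenbasis write $|Z|=\operatorname{diag}(Z_+,Z_-)$, according to the sign of the eigenvalues of $Z$. Split the first $k$ Gaussian columns correspondingly into $G_+$, which is square, and $G_-$. Each $x\in\mathcal K_k$ satisfies $x_-=G_-G_+^{-1}x_+$. Thus both conclusions hold if

$$\Lambda\ge\Theta+\|\Phi\|,\qquad\Phi=Z_-^{-1/2}G_-G_+^{-1}Z_+^{-1/2},$$

where $\Phi=0$ if $n_+$ is $0$ or $m$.

For fixed unit vectors $u,v$, the variable $u^TG_-G_+^{-1}v$ is standard Cauchy. Indeed, by rotational invariance, $1/\|G_+^{-1}v\|$ is distributed as the distance of one row of $G_+$ from the span of the others. This is the modulus of a standard normal variable, and $G_-^Tu$ is an independent standard Gaussian vector.

Now let $u,v$ be independent standard Gaussian vectors. The Cauchy law has a finite moment of order $1/2$, so

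$$\mathbb E\|\Phi\|^{1/2}\le C\,\mathbb E|u^T\Phi v|^{1/2}\le C\,\mathbb E\big(\|Z_-^{-1/2}u\|\,\|Z_+^{-1/2}v\|\big)^{1/2}\le C\Theta^{1/2}.$$

It remains to average over $\theta$. In $\Theta=10\sum_i|\lambda_i(W)-\theta|^{-1}$, the terms with $|\lambda_i-\theta|\ge m^{-2}$ have total expectation $O(m\ln m)$. The square roots of the other terms have total expectation $O(1)$. Hence

$$\mathbb E(\Theta+\|\Phi\|)^{1/2}\le C(m\ln m)^{1/2},$$

and Markov's inequality completes the proof. □

**Proof of the lower bound.** Fix $0<\xi<1/8$, and put

$$m=\lfloor\kappa^{1/(2+9\xi)}\rfloor,\qquad\Lambda=m^{1+8\xi},\qquad\eta=\frac c{\Lambda\ln^2m},\qquad q=2m(4j_0+3).$$

Then $q=O(m\ln^2m)=o(a)$, because $\kappa\le a^2$. Also $q/\eta=O(m^{2+8\xi}\ln^4m)=o(\kappa)$. So Lemma B.1 applies. We describe a procedure for one instance, and run $J$ instances side by side.

*Step 1: comparing $k$ with $n_+$.* Suppose the conclusions of Lemma B.3 hold. Form $L$ with $\mathcal K=\mathcal K_k$, and divide it by $C\ln m$ so that $\|L_i\|\le1$. Choose the constant in $\eta$ small enough. By Lemma B.2, the matrix

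$$\Psi=\eta^2(\eta^2I+L^TL)^{-1}$$

then has norm at most $1/2$ if $k\le n_+$. If $k>n_+$, it has an eigenvalue at least $1-m^{-10}$.

Apply $\Psi$ a total of $\lceil10\log_2m\rceil$ times to a random unit vector. In the first case the result has norm at most $m^{-10}$. In the second its norm is at least $m^{-5}$, except with probability $O(m^{-4})$.

A product $\Psi v$ is the second block of the solution of

$$\begin{pmatrix}\eta I&L\\-L^T&\eta I\end{pmatrix}z=\begin{pmatrix}0\\\eta v\end{pmatrix}.$$

After padding to order $q$, this is a system of the kind in Lemma B.1. Since $\|\Psi\|\le1$, negligible errors in the products do not affect the test. Bisection on $k$ thus finds $n_+$ with $O(\ln^2m)$ uses of that lemma.

*Step 2: solving Gap-Hamming.* Let $\nu=m(m+1)/2$. Arrange the uniform inputs $u,v\in\{\pm1\}^\nu$ as symmetric matrices $U,V$, and put $W=(U+V)/(2m)^{1/2}$. Then

$$\operatorname{tr}W^2-m=\frac1m\Big(2u^Tv-\sum_iU_{ii}V_{ii}\Big).$$

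If $|u^Tv|\ge2\nu^{1/2}$, this number has the sign of $u^Tv$ and modulus at least $2\sqrt2-1>1$.

By (R), the following hold with probability $1-o(1)$:

$$\|U\|,\|V\|\le2(2m)^{1/2},\qquad\|W\|<3,\qquad\sup_\theta|\mathcal N(\theta)-\bar{\mathcal N}(\theta)|\le m^\xi .$$

A processor whose matrix violates the first bound replaces it by zero, so that the protocol is always defined. When the bounds hold,

$$\operatorname{tr}W^2-m=\int_{-3}^32\theta\,\big(\mathcal N(\theta)-\bar{\mathcal N}(\theta)\big)\,d\theta .$$

Estimate this integral from $\lceil m^{3\xi}\rceil$ independent uniform points $\theta$, chosen with the common randomness. The estimate has standard deviation $O(m^{-\xi/2})$.

Each $\mathcal N(\theta)$ is computed by Step 1, with common Gaussian subspaces and with

$$Z_1=\tfrac1{10}\big((2m)^{-1/2}U-\theta I\big),\qquad Z_2=\tfrac1{10}(2m)^{-1/2}V .$$

By Lemma B.3, the probability that some count is wrong is

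$$O\big(m^{3\xi}\,m^{-4\xi}\ln^{1/2}m\big)=o(1).$$

Each of the $J$ instances is therefore solved with error probability $o(1)$. The total communication is $O(m^{3\xi}\mathcal B'\ln^4a)$ bits.

*Step 3: summing the information.* Take the $J$ input pairs $(u^k,v^k)$ independent. For each $k$, the processors can sample their other inputs privately and so obtain a protocol for instance $k$ alone. By (GH), independence and the chain rule,

$$c_0J\nu\le\sum_{k=1}^JI(\Pi;u^k,v^k\mid R)\le I\big(\Pi;(u^k,v^k)_{k\le J}\mid R\big)\le Cm^{3\xi}\mathcal B'\ln^4a .$$

Since $J\nu\ge c\,a^{d-1}m/\ln^2m$, this gives

$$\mathcal B(a,\kappa)+a^{d-1}\ge\frac{c\,a^{d-1}}{\ln^6a}\,\kappa^{(1-3\xi)/(2+9\xi)} .$$

As $\kappa=a^\beta$ and $\xi$ is arbitrarily small, $\mathcal B(a,\kappa)\ge a^{d-1}\kappa^{1/2-o(1)}$. □
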